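# A Short Proof of Consistency for Conditional Generative Adversarial Networks in Individualized Causal Mediation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract:** Huan, Song and Yuan estimate the conditional distributions of potential mediators and survival times with four adversarial blocks, and state that the estimates converge in total variation. This study gives a short proof, in which one perturbation of the propensity score treats all four blocks. The proof needs no optimal discriminator, Jensen–Shannon divergence, or approximation rate. The statement itself requires correction. Read literally, its hypotheses are never satisfied by continuous data. Once the generator classes are restricted so that the hypotheses can hold, it is false without three amendments. We prove the amended theorem and justify each amendment by a counterexample.

*Key words and phrases:* Causal mediation analysis, censoring, distribution matching, generative adversarial network, total variation.

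## 1. Introduction

Individualized mediation analysis divides the effect of a treatment on a given subject into a direct part and a part transmitted by a mediator. Both parts are functionals of the conditional distributions of the mediator and the outcome. Conditional generative adversarial networks (Goodfellow et al., 2014; Mirza and Osindero, 2014) learn such distributions without a parametric model. Yoon et al. (2018) combined a counterfactual block with an inferential block to estimate treatment effects, and Huan, Sun and Song (2024) applied conditional adversarial networks to mediation.

Recently, Huan, Song and Yuan (hereafter HSY) treated survival outcomes. Their Theorems 1 and 2 assert total variation consistency of the mediator and outcome generators. We take these theorems in the form derived in their Supplementary Material, to which labels beginning with S refer. The proof follows Zhou et al. (2023). It identifies the population loss with a Jensen–Shannon divergence, applies Pinsker's inequality, and bounds three error terms using approximation rates and covering numbers. It is written out for one of the four blocks.

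Our proof has two steps. First, we move the discriminator slightly away from the propensity score, in the direction of a fixed continuous function. This shows that the fitted generator matches the integral of that function. Second, the Cauchy–Schwarz inequality turns matched integrals into a bound on total variation.

Both ideas have precedents. Liu et al. (2017) relate adversarial losses to moment matching and weak convergence. Kunkel and Trabs (2024) bound the logarithmic loss on both sides by linear functionals with quadratic corrections, which is the closest antecedent of our Lemma 3. Zhang et al. (2018) and Bai et al. (2019) control strong divergences by test functions built from density ratios. Boos (1985) and Sweeting (1986) use equicontinuity to strengthen weak convergence. Our contribution is an argument of this kind that accommodates an unknown propensity score, unbounded logarithms, and a second block trained on the output of the first.

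**The theorem proved here is not word for word the printed one.** For continuous data, the printed theorems hold vacuously, and Proposition 1 proves them in that empty sense. To give them content, the generators must be restricted to subclasses of networks that still approximate their targets. Proposition 2 then shows that three amendments are needed:

1. The density ratios must be equicontinuous, not merely continuous.
2. The supervised weights of the inferential block must tend to zero.
3. The outcome layer converges to the law of the *uncensored* event times. This is HSY's target exactly when the event times are missing at random.

We also use two architectural conditions that we have not shown to be necessary. The discriminators have a constant width, with small lower bounds on width and depth. When two blocks share their data, the growth condition is imposed jointly on their networks. Both conditions hold for the architectures chosen in HSY's proof.

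Section 2 defines the estimators and Section 3 lists the conditions. Section 4 states the results, Section 5 proves them, and Section 6 concludes.

## 2. Model and Estimation

Write $\mu f=\int f\,d\mu$. Let $\|\mu-\nu\|$ be the total variation norm, which equals the $L^1$ distance between densities. Let $\mathbb P_n$ denote the sample average, and set $0\log 0=0$. Estimators are measurable and may minimize their objectives up to an $o_P(1)$ error. Other probability statements may be read in outer probability.

### 2.1 Mediator Layer

We observe $n$ independent copies of $(X,T,M)$. The covariate $X$ lies in a Borel set $\mathcal X\subset\mathbb R^{d_x}$, the treatment $T$ is binary, and the mediator $M$ lies in a compact set $\mathcal M\subset\mathbb R$. (HSY's condition (A.3) forces $M$ to be bounded.) The propensity score $e(x)=P(T=1\mid X=x)$ lies in $(0,1)$. Under HSY's causal assumptions, $(X,M_t(X))$ has law $P_X\otimes P_{M\mid X,T=t}$. Each record is given independent noise vectors $Z$ and $\widehat Z$.

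Generators are ReLU networks with values in $\mathcal M^2$. Discriminators are ReLU networks from $\mathcal X\times\mathcal M^2$ to $[0,1]$.

**Counterfactual block.** A generator $G=(G^{(0)},G^{(1)})$, evaluated at $(Z,X,T,M)$, completes the mediator to the pair
$$
W_G=(W_G^{(0)},W_G^{(1)})=\begin{cases}(G^{(0)},M),&T=1,\\ (M,G^{(1)}),&T=0.\end{cases}
$$
The estimator $\widehat G$ minimizes, over $G\in\mathcal G_n$,
$$
\sup_{D\in\mathcal D_n}\mathbb P_n\big[T\log D(X,W_G)+(1-T)\log\{1-D(X,W_G)\}\big]+\alpha_1\mathbb P_n(G^{(T)}-M)^2. \tag{2.1}
$$

**Inferential block.** A generator $I=(I^{(0)},I^{(1)})$ is evaluated at $(\widehat Z,X)$. The estimator $\widehat I$ minimizes, over $I\in\mathcal I_n$ and on the same data,
$$
\begin{aligned}
&\sup_{D\in\mathcal D_n^I}\mathbb P_n\big[\log D(X,W_{\widehat G})+\log\{1-D(X,I)\}\big]\\
&\quad+\alpha_2\mathbb P_n\big\{(W_{\widehat G}^{(0)}-W_{\widehat G}^{(1)})-(I^{(0)}-I^{(1)})\big\}^2+\alpha_3\mathbb P_n(I^{(T)}-M)^2 .
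\end{aligned}\tag{2.2}
$$
These are the objectives (S2.2) and (S2.3).

Let $\mathcal P$ be the set of laws on $\mathcal X\times\mathcal M^2$ with first marginal $P_X$. It contains
$$
P_{G,t}=P_X\otimes P_{W_G\mid X,T=t},\qquad Q_G=\mathrm{Law}(X,W_G),\qquad R_I=\mathrm{Law}(X,I).
$$
Note that $Q_G=eP_{G,1}+(1-e)P_{G,0}$. For every $G$, the $(x,w^{(t)})$-marginal of $P_{G,t}$ is the law of $(X,M_t(X))$.

### 2.2 Outcome Layer

Put $U=(X,M)$. With event time $Y$ and censoring time $C$, we also observe $\min(Y,C)$ and $\delta=1\{Y<C\}$. Both $Y$ and $\min(Y,C)$ lie in a compact set $\mathcal Y$.

The outcome layer applies (2.1) and (2.2) to the $n_1$ uncensored records, with $(U,Y)$ in place of $(X,M)$. As in HSY's Algorithm 1, the three penalties use absolute errors and have weights $\alpha_4,\alpha_5,\alpha_6$. The first and third penalties may also include the averages of $(C-G^{(T)})_+$ and $(C-I^{(T)})_+$, respectively, over the censored records. Denote the resulting inferential generator by $\widehat I_Y$ and its noise by $\overline Z$.

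## 3. Regularity Conditions

For $\mu,\nu\in\mathcal P$, let $r(\mu,\nu)$ be a $[0,1]$-valued version of $d\mu/d(\mu+\nu)$.

**(A.1′)** There are $G_n\in\mathcal G_n$ such that $P_{G_n,0}$ and $P_{G_n,1}$ have a common weak limit, and $G_n^{(T)}\to M$ in probability.

**(A.2′)** The ratios $r(P_{G,1},P_{G,0})$, for $n\ge1$ and $G\in\mathcal G_n$, are equicontinuous at every point.

**(A.3′)** For each fixed $G\in\bigcup_m\mathcal G_m$, there are $I_n\in\mathcal I_n$ with $R_{I_n}\to P_{G,1}$ weakly.

**(A.4′)** The ratios $r(P_{G,t},R_I)$, for $n\geq 1$, $G\in\mathcal G_n$, $I\in\mathcal I_n$ and $t\in\{0,1\}$, are equicontinuous at every point.

**(B.1′)** For each $n$, each of the four network classes has a fixed architecture. Their largest number of parameters $\mathcal S$ and largest depth $\mathcal H$ satisfy $\mathcal S\mathcal H\log\mathcal S=o(n)$.

**(B.2′)** Each discriminator class consists of all $[0,1]$-valued networks with $\widetilde{\mathcal H}\ge2$ hidden layers of width $\widetilde{\mathcal W}\ge d_x+5$, where $\widetilde{\mathcal H}\widetilde{\mathcal W}\to\infty$.

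**(B.3′)** The weights are nonnegative, $\alpha_1$ is fixed, and $\alpha_2,\alpha_3\to0$.

**(C.1′)** $P(T=t,\delta=1\mid U)>0$ almost surely, for $t=0,1$.

**(C.2′)** Conditions (A.1′)–(B.3′) hold in the outcome layer for the law of $(U,T,Y)$ given $\delta=1$, with sample size $n_1$. If censored records enter the first penalty, then $G_n^{(T)}\to C$ in probability given $\delta=0$.

**Remark 1.** The conditions correspond to those of Section S3 as follows.

*Generators.* HSY assume that the target generators are bounded and continuous in order to approximate them by networks. Conditions (A.1′) and (A.3′) retain only that approximation, in a weak form. They hold whenever the classes approximate the targets in probability. The inferential target is taken for each given $G$, as in HSY's (C.3) and Theorem S.2.

*Ratios.* HSY assume that each ratio is continuous. However, at (S4.27) their proof treats the modulus of continuity of a ratio that changes with $n$ as if it were fixed. Conditions (A.2′) and (A.4′) make this uniformity explicit. We do not need their upper and lower bounds on the ratios.

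*Architectures.* HSY's (B.1)–(B.4) bound each network separately, with an extra factor $\log n$. They imply (B.1′) whenever the depths are within a factor $O(\log n)$ of one another. In (S4.8) and (S4.16), the depths are all $12\log n+O(1)$. Remark 2 removes the joint bound when the blocks use independent samples.

## 4. Theoretical Results

In the following statements, laws are computed with the fitted generator held fixed, and $\mathbb E$ averages over the training data.

**Theorem 1 (Mediator layer).** *Under (A.1′)–(A.4′) and (B.1′)–(B.3′), for $t=0,1$,*
$$
\mathbb E\,\big\|\mathrm{Law}\big(X,\widehat I^{(t)}(\widehat Z,X)\big)-\mathrm{Law}\big(X,M_t(X)\big)\big\|\to0 .
$$

**Theorem 2 (Outcome layer).** *Under (C.1′) and (C.2′), for $t=0,1$,*
$$
\mathbb E\,\big\|\mathrm{Law}\big(U,\widehat I_Y^{(t)}(\overline Z,U)\big)-P_U\otimes P_{Y\mid U,T=t,\delta=1}\big\|\to0 .
$$
*Consequently, convergence to HSY's target $P_U\otimes P_{Y\mid U,T=t}$ holds for both $t$ if and only if $Y$ and $\delta$ are independent given $(U,T)$.*

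This independence is the missing-at-random property invoked in Section S1. It does not follow from independence of $Y$ and $C$, as part (d) below shows.

**Proposition 1.** *Suppose that $M$ has no atoms and that $\mathcal I_n$ contains a constant network, as HSY's unrestricted class does. Then HSY's (A.4) fails. Likewise, their (C.4) fails if $Y$ has no atoms. For continuous data, their Theorems 1 and 2 are therefore vacuously true as printed.*

**Proposition 2.**

*(a) The conditions of Theorem 1 can be satisfied in an infinite-dimensional model with a continuous mediator.*

*(b) Theorem 1 is false if (A.4′) is replaced by HSY's requirement that the ratios be continuous and bounded below by a common positive constant.*

*(c) Theorem 1 is false for every fixed nonnegative pair $(\alpha_2,\alpha_3)\ne(0,0)$.*

*(d) The conditions of Theorem 2 can hold, with $C$ independent of $(U,T,Y)$, while the expected distance to HSY's target tends to $1/4$.*

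## 5. Proofs of Theoretical Results

Besides the theorems of Lusin and Arzelà–Ascoli, we use two standard facts.

**(F1)** For a feedforward ReLU architecture with $S$ parameters and $H$ layers, skip connections allowed, the sublevel sets of its networks have VC dimension $O(SH\log S)$ (Bartlett et al., 2019). A class of sets of VC dimension $V\geq 1$ satisfies $\mathbb E\sup_A|\mathbb P_nA-PA|\le c\sqrt{V/n}$, where $c$ is universal (Vershynin, 2018, Theorem 8.3.23).

**(F2)** A continuous function on a compact subset of $\mathbb R^k$ is a uniform limit of ReLU networks with one hidden layer (Leshno et al., 1993). It is also a uniform limit of ReLU networks of width $k+3$ (Kidger and Lyons, 2020).

### 5.1 Distribution Matching

Let $\mathcal F$ be the family of all ratios in (A.2′) and (A.4′), and define
$$
d(\mu,\nu)=\sup_{f\in\mathcal F}|(\mu-\nu)f|\le\|\mu-\nu\| .
$$

**Lemma 1.** *(a) If $r(\mu,\nu)\in\mathcal F$, then $\|\mu-\nu\|^2\le4d(\mu,\nu)$.*

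*(b) For each $\epsilon>0$, there are $f_1,\dots,f_k\in\mathcal F$ such that $d(\mu,\nu)\le\max_j|(\mu-\nu)f_j|+\epsilon$ for all $\mu,\nu\in\mathcal P$. Hence $(\mathcal P,d)$ is totally bounded, and weak convergence in $\mathcal P$ implies convergence in $d$.*

*Proof.* (a) With $r=r(\mu,\nu)$, we have $\mu-\nu=(2r-1)(\mu+\nu)$. By Cauchy–Schwarz,
$$
\|\mu-\nu\|^2\le2\int(2r-1)^2\,d(\mu+\nu)=4(\mu-\nu)r .
$$

(b) Choose a compact $\mathcal X_0\subset\mathcal X$ with $P_X(\mathcal X_0)\ge1-\epsilon/4$. By Arzelà–Ascoli, $\mathcal F$ has a finite $\epsilon/4$-net $f_1,\dots,f_k$ in the uniform norm on $\mathcal X_0\times\mathcal M^2$. Thus each $f\in\mathcal F$ has an $f_j$ with $\mu|f-f_j|\le\epsilon/2$ for all $\mu\in\mathcal P$, which gives the inequality. The last two assertions follow because $(\mu f_j)_{j\le k}$ lies in $[0,1]^k$ and each $f_j$ is bounded and continuous. □

The two blocks are instances of one game, with a parameter $\theta$, a weight $\pi(x)\in(0,1)$, and two laws in $\mathcal P$:

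| Block | $\theta$ | $\pi$ | $\mu_1^\theta$ | $\mu_0^\theta$ |
|---|---|---|---|---|
| Counterfactual | $G$ | $e$ | $P_{G,1}$ | $P_{G,0}$ |
| Inferential | $(G,I)$ | $1/2$ | $Q_G$ | $R_I$ |

For $0\le\eta<1/2$, put $\ell_\eta(u)=\log\max(u,\eta)$ and
$$
L_\eta(\theta,D)=\mu_1^\theta\{\pi\,\ell_\eta(D)\}+\mu_0^\theta\{(1-\pi)\,\ell_\eta(1-D)\}.
$$
Let $\widehat L_\eta(\theta,D)$ be the adversarial average in (2.1), or half of that in (2.2) with $G$ in place of $\widehat G$, after replacing $\log$ by $\ell_\eta$. Its mean is $L_\eta(\theta,D)$, and $\widehat L_0\le\widehat L_\eta$.

**Lemma 2.** *In either block, $\sup_{\theta,D}|\widehat L_\eta(\theta,D)-L_\eta(\theta,D)|=o_P(1)$ for each fixed $\eta>0$.*

*Proof.* The summand of $\widehat L_\eta$ is a fixed linear combination of at most four terms of the form
$$
1\{T=t\}\,\ell_\eta(N)=-\int_\eta^1 1\{T=t,\ N\le u\}\,\frac{du}{u}.
$$
Here $N$ is $D$ or $1-D$ composed with one generator, with the treatment fixed at $t$. It is a ReLU network with $O(\mathcal S)$ parameters and $O(\mathcal H)$ layers, because a generator output $v$ can be passed to $D$ as $v_+-(-v)_+$. Intersecting with the fixed set $\{T=t\}$ does not increase VC dimension. By (F1), the expected supremum is $O\{\log(1/\eta)(\mathcal S\mathcal H\log\mathcal S/n)^{1/2}\}$, which tends to zero. □

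**Lemma 3.** *In either block, let $\widehat\theta$ and $\theta_n$ be possibly random parameters such that*
$$
\sup_D\widehat L_0(\widehat\theta,D)\le\sup_D\widehat L_0(\theta_n,D)+o_P(1),\qquad\|\mu_1^{\theta_n}-\mu_0^{\theta_n}\|=o_P(1).
$$
*Then $d(\mu_1^{\widehat\theta},\mu_0^{\widehat\theta})=o_P(1)$.*

*Proof.* Write $\nu_\theta=\mu_1^\theta-\mu_0^\theta$. This signed measure annihilates bounded functions of $x$ alone. Let
$$
h=P_X\{\pi\log\pi+(1-\pi)\log(1-\pi)\},
$$
which equals $L_0(\theta,\pi)$ for every $\theta$. The inequalities $1-1/u\le\log u\le u-1$ give
$$
(b-a)-\frac{(b-a)^2}{b}\le a\log\frac ba\le b-a,\qquad a,b>0. \tag{5.1}
$$

*Upper bound.* The right side of (5.1) shows that, for all $\theta$ and $D$,
$$
L_\eta(\theta,D)-h\le\mu_1^\theta(D+\eta-\pi)+\mu_0^\theta(\pi-D+\eta)\le\|\nu_\theta\|+2\eta. \tag{5.2}
$$

*Lower bound.* Fix a continuous $f:\mathcal X\times\mathcal M^2\to[0,1]$ and $s\in(0,1/6]$, and set
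$$
D_s=(1-3s)\pi+s(1+f).
$$
Then $s\le D_s\le1-s$ and $|D_s-\pi|\le2s$. Moreover, $D_s\ge(\pi+s)/2$ and $1-D_s\ge(1-\pi+s)/2$. Since $\nu_\theta(D_s-\pi)=s\,\nu_\theta f$, the left side of (5.1) gives, for all $\theta$,
$$
L_0(\theta,D_s)-h\ge s\,\nu_\theta f-s\rho(s),\qquad \rho(s)=8P_X\Big(\frac{s}{\pi+s}+\frac{s}{1-\pi+s}\Big). \tag{5.3}
$$
By dominated convergence, $\rho(s)\to0$ as $s\to0$.

We now replace $D_s$ by a network. By Lusin's theorem, $\pi$ is continuous on a compact $\mathcal X_0\subset\mathcal X$ with $P_X(\mathcal X_0)\ge1-s^3/2$. By (F2), one shallow network and one narrow network are within $s^3/2$ of $D_s$ on $\mathcal X_0\times\mathcal M^2$. Clip both to $[s,1-s]$, using one more layer.

By (B.2′), for all large $n$ the discriminator class contains one of these two networks, say $D'$. (Surplus units get zero weights, and surplus layers copy the positive output.) We have $\mu|D'-D_s|\le s^3$ for every $\mu\in\mathcal P$. Since $\log$ is $1/s$-Lipschitz on $[s,1]$, replacing $D_s$ by $D'$ in (5.3) costs at most $2s^2$.

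*Comparison.* Take $\eta=s^2$, so that truncation does not affect $D'$. Lemma 2, the hypotheses and (5.2) give
$$
\begin{aligned}
h+s\,\nu_{\widehat\theta}f-s\rho(s)-2s^2&\le L_\eta(\widehat\theta,D')=\widehat L_0(\widehat\theta,D')+o_P(1)\\
&\le\sup_D\widehat L_\eta(\theta_n,D)+o_P(1)\\
&=\sup_DL_\eta(\theta_n,D)+o_P(1)\le h+2s^2+o_P(1).
\end{aligned}\tag{5.4}
$$
Hence $\nu_{\widehat\theta}f\le\rho(s)+4s+o_P(1)$. Since $s$ is arbitrary and the same bound applies to $1-f$, we obtain $\nu_{\widehat\theta}f=o_P(1)$. Lemma 1(b) completes the proof. □

### 5.2 Proof of Theorem 1

*Counterfactual block.* Take $G_n$ from (A.1′). Lemma 1(b) and then Lemma 1(a) give $\|P_{G_n,1}-P_{G_n,0}\|\to0$. The penalty in (2.1) is nonnegative at $\widehat G$, and it is $o_P(1)$ at $G_n$ by bounded convergence. Lemma 3 therefore applies with $\widehat\theta=\widehat G$ and $\theta_n=G_n$. Together with Lemma 1(a), it yields
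$$
\|Q_{\widehat G}-P_{\widehat G,t}\|\le\|P_{\widehat G,1}-P_{\widehat G,0}\|=o_P(1),\qquad t=0,1. \tag{5.5}
$$

*Inferential block.* The set $\{P_{G,1}:G\in\bigcup_m\mathcal G_m\}$ is totally bounded under $d$. Applying (A.3′) to the members of a finite $\epsilon$-net, and letting $\epsilon\to0$, shows that
$$
\sup_G\inf_{I\in\mathcal I_n}d(P_{G,1},R_I)\to0 .
$$
We can thus choose $I_n\in\mathcal I_n$, depending on $\widehat G$, with $d(P_{\widehat G,1},R_{I_n})\to0$. By Lemma 1(a) and (5.5), $\|Q_{\widehat G}-R_{I_n}\|=o_P(1)$.

The penalties in (2.2) tend to zero uniformly, by (B.3′) and the compactness of $\mathcal M$. Lemma 3, with $\widehat\theta=(\widehat G,\widehat I)$ and $\theta_n=(\widehat G,I_n)$, gives $d(Q_{\widehat G},R_{\widehat I})=o_P(1)$. Using Lemma 1(a) and (5.5) once more,
$$
\|P_{\widehat G,t}-R_{\widehat I}\|^2\le4\|P_{\widehat G,t}-Q_{\widehat G}\|+4d(Q_{\widehat G},R_{\widehat I})=o_P(1).
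$$
The norm is at most $2$, so it also tends to zero in expectation. Passing to the $(x,w^{(t)})$-marginal cannot increase it, and the theorem follows. □

**Remark 2.** If the two blocks use independent samples, (B.1′) is needed only for each network separately, so HSY's growth conditions suffice at any depths. Indeed, (5.4) uses Lemma 2 twice. In the first use, $D'$ is one of two fixed networks, so only the size and depth of one generator enter each term. In the second, $\theta_n$ is deterministic or is determined by the other sample. Conditionally on $\theta_n$, the inputs of $D$ are independent and identically distributed, so only the size and depth of $D$ enter.

### 5.3 Proof of Theorem 2

Condition on the censoring indicators. Almost surely $n_1\to\infty$, and the uncensored records are independent draws from the law given $\delta=1$.

Section 5.2 used only three properties of the penalties: they are nonnegative, the first is $o_P(1)$ at $G_n$, and the other two tend to zero uniformly. All three hold under (C.2′). Let $\Delta_n(u)\le2$ be the total variation norm between the law of $\widehat I_Y^{(t)}(\overline Z,u)$ and $P_{Y\mid U=u,T=t,\delta=1}$. Section 5.2 and dominated convergence then give $\mathbb E\int\Delta_n\,dP_{U\mid\delta=1}\to0$.

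By (C.1′), the density $w=dP_U/dP_{U\mid\delta=1}$ exists. For every $K>0$,
$$
\mathbb E\int\Delta_n\,dP_U\le K\,\mathbb E\int\Delta_n\,dP_{U\mid\delta=1}+2P\{w(U)>K\}.
$$
Letting $n\to\infty$ and then $K\to\infty$ proves the convergence. Finally, since $\delta$ is binary, the identity $P_{Y\mid U,T,\delta=1}=P_{Y\mid U,T}$ is equivalent to the stated conditional independence. □

### 5.4 Proof of Proposition 1

HSY's (A.4) requires $r(P_{\widehat G,1},R_I)\ge C_8>0$ for every $I$ in the class, and hence $P_{\widehat G,1}\ge C_8R_I$. If $I\equiv(c_0,c_1)$, the set $\{w^{(1)}=c_1\}$ has mass $1$ under $R_I$ and mass $0$ under $P_{\widehat G,1}$. This is a contradiction. The same argument, with $Y$ in place of $M$, applies to (C.4). □

### 5.5 Proof of Proposition 2

Take $\mathcal X=\mathcal M=\mathcal Y=[0,1]$, and let $T$ be a fair coin independent of $X$. Let the noise be uniform on a unit cube, and let the discriminators have depth $2$ and width $7+\lceil\log n\rceil$. All supervised weights are zero except in (c).

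Given two $[0,1]$-valued networks $a_0,a_1$ of $(z,x)$, evaluated on disjoint noise coordinates, define
$$
I=(a_0,a_1),\quad G^{(0)}=(m-t)_++(a_0+t-1)_+,\quad G^{(1)}=(m+t-1)_++(a_1-t)_+ . \tag{5.6}
$$
Then $G^{(t)}=m$ and $G^{(1-t)}=a_{1-t}$. The conditional densities of $P_{G,t}$ and $R_I$ are products of two univariate densities. Hence (A.2′) and (A.4′) hold whenever these factors are at least $1/4$ and share a Lipschitz constant in $(x,v)$, where $v$ is the response. All networks below have bounded depth and width $O(\log n)$, so (B.1′) holds.

**(a)** For a $1$-Lipschitz $g:[0,1]\to[0,1]$, let $a_g=\min\{z_1,\,g(x)+z_2+z_3\}$. If $\overline F$ is the survival function of $z_2+z_3$, then $a_g$ has conditional density
$$
\overline F(v-g(x))-(1-v)\overline F{}'(v-g(x)),\qquad 0\le v\le1 .
$$
This density is at least $1/2$ and has a Lipschitz constant independent of $g$.

Let $M_t(x)$ be distributed as $a_{g_t}$, for arbitrary such functions $g_0,g_1$. Form $\mathcal G_n$ and $\mathcal I_n$ by (5.6) from those $a_g$ for which $g$ is piecewise linear with at most $1+\lceil\log n\rceil$ pieces. These classes increase with $n$, and linear interpolation of $g_0$ and $g_1$ gives (A.1′) and (A.3′).

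For the remaining parts, let $b_0=z_1$ and $b_\lambda=\min(z_1,z_2/\lambda)$ for $0<\lambda\le3/4$. The density of $b_\lambda$ is
$$
p_\lambda(v)=1+\lambda(1-2v)\ge1/4 .
$$
In (b) and (c), let $M$ have density $p_{1/2}$ and be independent of $(X,T)$. Let $\mathcal G_n$ contain only the generator (5.6) with $a_0=a_1=b_{1/2}$.

**(b)** Put $k=1+\lceil\log n\rceil$. Let $\psi_k$ equal $j/k$ on $[j/k,(j+3/4)/k]$ for $0\le j<k$. Extend it linearly between these intervals and as a constant after the last. Let $\mathcal I_n$ contain only $(b_{1/2},V_k)$, again on disjoint noise coordinates, where
$$
V_k=\psi_k(b_{1/2})+\frac{z_3+z_4}{8k}\in[0,1].
$$
Since $|V_k-b_{1/2}|\le2/k$, condition (A.3′) holds.

The added noise has a continuous density bounded by $8k$. Therefore $V_k$ has a continuous density, whose value at $v$ is at most $8k\,P(|b_{1/2}-v|\le2/k)\le48$. Every ratio in (A.4′) is thus continuous and at least $1/97$.

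However, let $A_k=\bigcup_{j<k}[j/k,(j+1/4)/k]$. Because $p_{1/2}$ is decreasing, $P(V_k\in A_k)\ge3/4$. Because $p_{1/2}\le3/2$, we have $P(M\in A_k)\le3/8$. The error for $t=1$ is therefore at least $3/4$ for every $n$.

**(c)** Write $I_\lambda=(b_{1/2},b_\lambda)$, and let $\mathcal I_n=\{I_{1/2},I_{1/2+\gamma}\}$ with $0<\gamma\le1/4$. Conditions (A.1′)–(A.4′) hold. Direct integration gives $\mathbb Eb_\lambda=1/2-\lambda/6$ and $\mathbb Eb_\lambda^2=1/3-\lambda/6$. Up to terms free of $\lambda$, the expected penalty in (2.2) is
$$
(\alpha_2+\alpha_3/2)\,\mathbb E(b_\lambda-5/12)^2=\text{constant}-(\alpha_2+\alpha_3/2)\lambda/36 .
$$

For densities $p,q$ and any $[0,1]$-valued $D$, pointwise maximization and $\log u\le u-1$ give
$$
\int\{p\log D+q\log(1-D)\}\le-\log4+\int\frac{(p-q)^2}{p+q}.
$$
Replacing $\log$ by $\ell_\eta$ on the left adds at most $2\eta$ to the bound, since $\max(D,\eta)+\max(1-D,\eta)\le1+\eta$. For the densities of $Q_G$ and $R_{I_{1/2+\gamma}}$, the last integral is at most $\gamma^2$.

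By Lemma 2, with $\eta$ arbitrarily small, the adversarial term of (2.2) at $I_{1/2+\gamma}$ is at most $-\log4+\gamma^2+o_P(1)$. At $I_{1/2}$ it is at least $-\log4$, as $D\equiv1/2$ shows. If $\gamma<(\alpha_2+\alpha_3/2)/36$, then $\widehat I=I_{1/2+\gamma}$ with probability tending to one. The expected error for $t=1$ tends to $\gamma/2>0$.

**(d)** Let $T$ be independent of $U$. Let $Y$ and $C$ be uniform on $[0,1]$ and $[0,3/2]$, independent of each other and of $(U,T)$. Then $Y$ has density $p_0$, whereas its density given $\delta=1$ is $3/2-y=p_{1/2}(y)$.

Form both generator classes by (5.6) from all the $b_\lambda$. They contain exact generators for both laws, and (C.1′) and (C.2′) hold. By Theorem 2, the expected distance to HSY's target tends to $\int_0^1|p_{1/2}-p_0|=1/4$. □

## 6. Discussion

The consistency of all four blocks rests on the comparison (5.4). The propensity score gives the same population loss $h$ against every generator. No discriminator can do much better against a good generator, so no small perturbation of the propensity score can do much better against the fitted one. The argument requires neither continuity of the propensity score nor convergence of the counterfactual generator, whose target is not unique.

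One range of HSY's growth conditions is left open: the two blocks share their data, their depths differ by more than a logarithmic factor, and (B.1′) fails. HSY's proof does not cover this range either. In addition, Proposition 2(d) shows that consistency under ordinary noninformative censoring requires a change in the estimator, since fitting the uncensored records leads to a different limit.

## References

Bai, Y., T. Ma, and A. Risteski (2019). Approximability of discriminators implies diversity in GANs. In *International Conference on Learning Representations*.

Bartlett, P. L., N. Harvey, C. Liaw, and A. Mehrabian (2019). Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. *Journal of Machine Learning Research 20*(63), 1–17.

Boos, D. D. (1985). A converse to Scheffé's theorem. *The Annals of Statistics 13*, 423–427.

Goodfellow, I., J. Pouget-Abadie, M. Mirza, B. Xu, D. Warde-Farley, S. Ozair, A. Courville, and Y. Bengio (2014). Generative adversarial nets. *Advances in Neural Information Processing Systems 27*.

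Huan, C., X. Song, and H. Yuan. Conditional generative adversarial network for individualized causal mediation analysis with survival outcome, with Supplementary Material. *Statistica Sinica*, doi:10.5705/ss.202024.0188.

Huan, C., R. Sun, and X. Song (2024). Conditional generative adversarial networks for individualized causal mediation analysis. *Journal of Causal Inference 12*, 20220069.

Kidger, P. and T. Lyons (2020). Universal approximation with deep narrow networks. In *Conference on Learning Theory*, pp. 2306–2327.

Kunkel, L. and M. Trabs (2024). A Wasserstein perspective of Vanilla GANs. arXiv:2403.15312.

Leshno, M., V. Y. Lin, A. Pinkus, and S. Schocken (1993). Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks 6*, 861–867.

Liu, S., O. Bousquet, and K. Chaudhuri (2017). Approximation and convergence properties of generative adversarial learning. *Advances in Neural Information Processing Systems 30*.

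Mirza, M. and S. Osindero (2014). Conditional generative adversarial nets. arXiv:1411.1784.

Sweeting, T. J. (1986). On a converse to Scheffé's theorem. *The Annals of Statistics 14*, 1252–1256.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Yoon, J., J. Jordon, and M. van der Schaar (2018). GANITE: Estimation of individualized treatment effects using generative adversarial nets. In *International Conference on Learning Representations*.

Zhang, P., Q. Liu, D. Zhou, T. Xu, and X. He (2018). On the discrimination-generalization tradeoff in GANs. In *International Conference on Learning Representations*.

Zhou, X., Y. Jiao, J. Liu, and J. Huang (2023). A deep generative approach to conditional sampling. *Journal of the American Statistical Association 118*, 1837–1848.
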